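# The Critical Size of Radial Basis Function Classifiers and Its Possible Orders of Growth

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many nodes a radial basis function (RBF) classifier may have if minimization of the empirical error probability is to be universally consistent. Let κ(n) be the least number of nodes that shatter some n points, and let the number of nodes kₙ tend to infinity. For a class of regular kernels, which contains the nonzero continuous kernels vanishing at infinity and the indicators of convex bodies, we show that universal consistency of all minimizers requires kₙ = O(κ(n)). The condition kₙ = o(κ(n)) suffices if the kernel is also integrable with nonzero integral. Our main result determines which orders of growth κ can have. For regular kernels in dimension at least two, they are exactly those of the nondecreasing functions h ≥ 1 with h(n)/n nonincreasing and h(n) = O(n/log n). Each is attained by a compactly supported, radial, log-concave kernel with any prescribed finite number of continuous derivatives. In particular, the VC dimension of k-node nets can have exact order kᵃ for every real a > 1.**

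## I. Introduction

Krzyżak, Linder, and Lugosi [11] studied classifiers built from RBF nets

$$f(x)=w_0+\sum_{i=1}^k w_iK(A_i[x-c_i]),\tag{1}$$

where $K:\mathbb R^d\to\mathbb R$ is a fixed kernel, the $w_i$ are real, $c_i\in\mathbb R^d$, and the matrices $A_i$ are nonsingular. Let $\mathcal G_k$ be the class of classifiers equal to $1$ where such an $f$ is positive and to $-1$ elsewhere, and let $V(k)$ be its VC dimension.

Given $n$ independent copies of a pair $(X,Y)$ with values in $\mathbb R^d\times\{-1,1\}$, let $g_n$ minimize the number of training errors over $\mathcal G_{k_n}$. Write $L(g)$ for the error probability of $g$ and $L^*$ for the Bayes risk. We call a sequence $k_n\to\infty$ *admissible* if $L(g_n)\to L^*$ in probability for every distribution and every choice of minimizers. We make the customary measurability assumptions.

Two kinds of behavior were found in [11]. For window kernels, such as the indicator of a ball, $V(k)=O(k\log k)$, and $k_n\log n/n\to0$ implies admissibility. On the other hand, a construction of Macintyre and Sontag [12] leads to a continuous unimodal kernel with $V(2)=\infty$. That paper ends by asking which kernels behave like windows.

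Later work bounded $V(k)$ for particular families. In fixed dimension, piecewise polynomial nodes with finitely many pieces give $O(k\log k)$ [2], and Gaussian nodes give $O(k^4)$ [9]. Schmitt [16] proved lower bounds of order $W\log k$ for RBF nets with $W$ parameters and sufficiently many inputs. The quadratic lower bounds of Koiran and Sontag [10] use growing depth. Specially designed activations can have infinite VC dimension at a fixed size; see Maiorov and Pinkus [13] and, recently, [4]. These results do not tell us which orders of growth between $k\log k$ and infinity occur with one hidden layer.

Nor is it clear that $V(k)$ governs consistency. The usual VC lower bounds use a different distribution for each $n$. Indeed, if we allow the members of a well-behaved sequence of classes to be changed freely on a fixed countable set, the VC dimensions become infinite and consistency survives.

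We answer both questions in terms of the *critical size*

$$\kappa(n)=\min\{k\ge1:V(k)\ge n\}.$$

In Section II we define regular kernels and find the constraints on $\kappa$ when $d\ge2$ (Theorem 1). In Section III we show that, for regular integrable kernels with nonzero integral, $\kappa(n)$ is the threshold for admissibility (Theorem 2). For these kernels, an admissible sequence exists exactly when distribution-free bounds exist for every $k$. Section IV contains the main result, Theorem 3: every order of growth allowed by Theorem 1 is attained by an arbitrarily small perturbation of the kernel $(1-\|x\|^2)_+^{r+1}$. Appendix A lists the standard tools, and Appendices B and C contain the proofs of three lemmas.

Logarithms are to base two, and $\asymp$ denotes equality up to positive constant factors.

## II. The Critical Size

We call $K$ *regular* if it is bounded, Borel, not identically zero, tends to zero at infinity, and satisfies the following condition.

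(R) For every finite $F\subset\mathbb R^d$ and $\epsilon>0$, there is an invertible affine map $T$ such that, for all $x\in F$, $K$ is continuous at $Tx$ and $|K(Tx)-K(x)|<\epsilon$.

Continuous kernels satisfy (R) with $T$ the identity. For the indicator of a compact convex set with nonempty interior, take a slight contraction toward an interior point. A regular kernel has a continuity point $x_0$ with $K(x_0)\ne0$.

*Lemma 1:* Let $K$ be regular, and let $\mathcal G_k$ shatter the finite set $S$.

1. For small $\delta>0$, every assignment of labels to the closed $\delta$-balls around the points of $S$ is realized in $\mathcal G_k$.
2. If $a_1,\dots,a_M$ are distinct, then $\mathcal G_{M(k+1)}$ shatters $\bigcup_i(a_i+\delta S)$ for all small $\delta>0$.

*Proof:* Fix a net for each labeling of $S$. By lowering $w_0$ slightly, we may assume that none of these nets vanishes at a point of $S$. Applying (R) to each node gives nets with the same signs that are continuous at the points of $S$. This proves 1).

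For 2), replace $w_0$ by the node $w_0K(x_0+\epsilon x)/K(x_0)$ with $\epsilon$ small. The signs on $S$ are unchanged, and the nets now vanish at infinity. If $f_1,\dots,f_M$ are such nets and $s\in S$, the value of $\sum_i f_i((x-a_i)/\delta)$ at $x=a_j+\delta s$ tends to $f_j(s)$ as $\delta\to0$. □

Since $\kappa(1)=1$, it follows that $\kappa$ is finite, and

$$V(M(k+1))\ge MV(k),\qquad \kappa(Mn)\le2M\kappa(n).\tag{2}$$

Let $\mathcal H$ be the set of nondecreasing functions $h:\mathbb N\to[1,\infty)$ such that $h(n)/n$ is nonincreasing and $h(n)=O(n/\log n)$.

*Theorem 1:* If $d\ge2$ and $K$ is regular, then $\kappa\asymp h$ for some $h\in\mathcal H$.

*Proof:* Put $h(n)=\inf_N\kappa(N)\max\{1,n/N\}$. This function has both monotonicity properties, and $1\le h\le\kappa$. By (2), $\kappa(n)\le2\lceil n/N\rceil\kappa(N)$, so $\kappa\le4h$. It remains to show that $V(k)\ge ck\log k$ for large $k$.

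Take a line through a point $a$, and let $P$ be the orthogonal projection on its direction. As $\epsilon\to0$, the node

$$K\big(x_0+\epsilon P(x-a)+\epsilon^{-1}(I-P)(x-a)\big)/K(x_0)$$

tends pointwise to the indicator of the line. Hence $\mathcal G_k$ realizes every union of $k$ lines on every finite set. We count such unions by an argument known in group testing [8]; see [7] for a related bound on nets for lines.

Let $b=\lceil2\log k\rceil+2$ and $\Gamma=\{1,\dots,b\}\times\{1,\dots,3k\}$. Let $\mathcal L$ consist of the lines $y=u+vx$ with integers $1\le u\le2k$ and $0\le v<\lceil k/b\rceil$. Each contains $b$ points of $\Gamma$. Draw $k$ lines independently and uniformly from $\mathcal L$.

A random line contains a given point with probability at most $1/(2k)$, and distinct lines share at most one point. So the probability that a given line is not drawn but has all its grid points covered is at most $k^b(2k)^{-b}=2^{-b}$. As $|\mathcal L|\le2k^2$, with probability at least $1/2$ the drawn lines are the only fully covered ones. The number of distinct unions on $\Gamma$ is therefore at least

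$$\tfrac12(|\mathcal L|/k)^k\ge\tfrac12(2k/b)^k=2^{(1/6+o(1))|\Gamma|}.$$

By Sauer's lemma, they shatter a fixed fraction of $\Gamma$. □

## III. Consistency

To obtain statements that hold however ties are broken, we need one more notion. We call $K$ *tame* if there is an integer $a$ such that, for every $k$, the $ak$-tuples of points lying on the boundary of a single set $\{g=1\}$, $g\in\mathcal G_k$, form a nowhere dense subset of $(\mathbb R^d)^{ak}$. The Gaussian kernel and the indicators of balls and polytopes are tame (Lemma 4 in Appendix C).

*Theorem 2:* Let $K$ be regular and $k_n\to\infty$.

1. If $K$ is integrable, $\int K\ne0$, and $k_n=o(\kappa(n))$, then $(k_n)$ is admissible, with almost sure convergence.
2. Suppose that $k_n/\kappa(n)$ is unbounded, or that $d\ge2$ and $k_n\log n/n\not\to0$. Then $(k_n)$ is not admissible.
3. If, in the situation of 2), $K$ is tame and $k_n=o(n)$, then there is one distribution for which $\limsup_n\boldsymbol EL(g_n)>L^*$ for every choice of minimizers.

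*Proof:* In 1), for each $M$ we eventually have $M(k_n+1)<\kappa(n)$, and then $MV(k_n)<n$ by (2). Thus $V(k_n)=o(n)$. The VC inequality, Sauer's lemma, and the Borel–Cantelli lemma show that the estimation error tends to zero almost surely. The approximation error tends to zero by fact 4) of Appendix A.

*The Distribution of X:* Under either hypothesis of 2), there is an $\alpha>0$ such that, for every $M$,

$$k_n\ge2M\kappa(\lceil\alpha n/M\rceil)\quad\text{for infinitely many }n.\tag{3}$$

In the first case take $\alpha=1$. In the second, Theorem 1 bounds the right side by $(C\alpha+o(1))n/\log n$ with $C$ independent of $M$, so a small $\alpha$ will do.

We now nest shattered sets. Fixed-distribution lower bounds based on infinite shattered structures appear in [1] and [3]. Here Lemma 1 supplies such a structure for every regular kernel.

Start with one closed ball. Suppose that stage $i-1$ consists of $M$ disjoint closed balls. Choose $n_i>\max\{n_{i-1},M/\alpha\}$ satisfying (3), and put $N=\lceil\alpha n_i/M\rceil$. Inside each ball place a small copy of an $N$-point set shattered by $\kappa(N)$ nodes. By Lemma 1, we can surround these points by disjoint balls of radius at most $1/i$, contained in their parents, on which $\mathcal G_{k_{n_i}}$ realizes all labelings. Their number $m_i=MN$ satisfies

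$$\alpha n_i\le m_i\le2\alpha n_i.$$

If $K$ is tame, choose an interior point of each ball so that no $ak_{n_i}$ of these points form a tuple in the closure of the nowhere dense set above. Replace the balls by sufficiently small balls around the chosen points. Each member of $\mathcal G_{k_{n_i}}$ is then constant on all but at most $ak_{n_i}$ balls.

Let $X$ be the limit point of a uniformly random nested sequence of balls. Each ball of stage $i$ has probability $1/m_i$. Below, $n=n_i$ and $m=m_i$.

*Failure of Some Minimizer:* Let $Y\equiv1$, so that $L^*=0$. A classifier equal to $1$ on the balls containing sample points and to $-1$ on the other balls makes no training errors. Its expected error probability is $(1-1/m)^n\ge e^{-1/\alpha}-o(1)$. This proves 2).

*Failure of Every Minimizer:* Let $Y$ be independent of $X$ with $\boldsymbol P\{Y=-1\}=1/3$. Then $L(g)-L^*=\boldsymbol P\{g(X)=-1\}/3$. Call a ball misleading if it contains exactly one sample point and that point has label $-1$. The number $Z$ of misleading balls has mean $(n/3)(1-1/m)^{n-1}$.

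Let $W$ be the number of sample points in balls on which $g_n$ is not constant. If $n_B$ denotes the number of sample points in $B$, the Cauchy–Schwarz inequality gives

$$\boldsymbol EW\le\Big(ak_n\boldsymbol E\sum_Bn_B^2\Big)^{1/2}\le\big(ak_n(n+n^2/m)\big)^{1/2}=o(n).$$

The class contains a classifier that takes a majority vote in each ball. Compared with it, $g_n$ saves at most $W$ errors on the balls where $g_n$ is not constant, and none on any other ball. It makes one extra error on each misleading ball where $g_n\equiv1$. Since $g_n$ is a minimizer, $g_n\equiv-1$ on at least $Z-ak_n-W$ balls. Therefore

$$\boldsymbol EL(g_n)-L^*\ge\frac{e^{-1/\alpha}}{18\alpha}-o(1).\qquad\square$$

*Corollary 1:* For a regular integrable kernel with $\int K\ne0$, the following are equivalent.

1. Some sequence is admissible.
2. $V(k)<\infty$ for every $k$.
3. For every fixed $k$, the expected estimation error of the minimizers over $\mathcal G_k$ tends to zero uniformly over all distributions.

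*Proof:* Condition 2) says that $\kappa(n)\to\infty$, so it is equivalent to 1) by Theorem 2. Its equivalence with 3) is classical [5, Chs. 12, 14]. □

*Examples:*

1. For the ball and polytope windows in dimension $d\ge2$, the sufficient condition $k_n\log n/n\to0$ of [11, Theorem 4] is also necessary. No regular kernel permits a weaker condition.
2. The kernel of [11, Theorem 5] becomes regular when its limit at infinity is subtracted, which leaves $\mathcal G_k$ unchanged. Its critical size is bounded. Hence it has no admissible sequence, however slowly growing.

## IV. Kernels of Prescribed Critical Size

We now prove the converse of Theorem 1.

*Theorem 3:* Let $h\in\mathcal H$, let $r\ge2$ be an integer, and let $\eta>0$. There is a nonincreasing $C^r$ function $\varphi:[0,\infty)\to[0,\infty)$, supported on $[0,1]$ and within $\eta$ of $(1-u)_+^{r+1}$ in the $C^r$ norm, with the following property. In every dimension $d\ge1$, the kernel $K(x)=\varphi(\|x\|^2)$ is regular, tame, and log-concave, and

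$$c\,h(n)\le\kappa(n)\le\lceil h(n)\rceil+r+2\qquad\text{for all }n,\tag{4}$$

where $c>0$ depends only on $d$, $r$, and $h$.

As in [13], we store a countable list of patterns in different parts of one function. To control the number of nodes needed to retrieve a pattern, we split it into additive shares, as in secret sharing. The main task is to show that no choice of sample points, centers, matrices, and weights retrieves the patterns much more cheaply.

Two lemmas are needed, both proved in Appendix B. For $j\in\mathbb Z$, *cell* $j$ is the interval $[2^{-j},2^{1-j})$, and $J(u)$ is the cell containing $u>0$. Put $D=\binom{d+2}2$. The first lemma says that, up to polynomially many alternatives, the cells seen by one node depend on only $D$ integers.

*Lemma 2:* Let $S\subset\mathbb R^d$ have $n\ge2$ points. There is a list of at most $n^{C(d)}$ triples $(S',\tau,\gamma)$, with $S'\subset S$, $\tau:S'\to\{1,\dots,D\}$, and $\gamma:S'\to\mathbb Z$, with the following property. For every $q(x)=\|A[x-c]\|^2$ with $A$ nonsingular, some triple and some integers $s_1,\dots,s_D$ satisfy $S'=\{x\in S:q(x)>0\}$ and

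$$J(q(x))=s_{\tau(x)}+\gamma(x)\qquad(x\in S').$$

The second says that a real vector can distinguish only a few terms of a rapidly decreasing sequence.

*Lemma 3:* For every $B:\mathbb N\to\mathbb N$ there are numbers $2\le R_1\le R_2\le\cdots$ with the following property. Let $\lambda_1\ge R_1$, $\lambda_{j+1}\ge R_{j+1}\lambda_j$, and $\epsilon_j=2^{-\lambda_j}$. Then for all $n$, $p\le B(n)$, and $\xi\in\mathbb R^p$, there is a set $\mathcal E_n(\xi)\subset\mathbb N$ of size at most $n+3p$ such that the following holds.

Fix an integer polynomial $Q(\xi,t_1,\dots,t_b)$ for which $b$, the degree, and the absolute values of the coefficients are at most $B(n)$. If $j_1,\dots,j_b\in\mathbb N\setminus\mathcal E_n(\xi)$ are distinct and $\epsilon_{j_i}/2\le t_i\le2\epsilon_{j_i}$, then the sign of $Q(\xi,t)$ is determined by the order relations among the $j_i$ and the elements of $\mathcal E_n(\xi)$.

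*Proof of Theorem 3:* Throughout, $C$ denotes constants depending only on $d$, $r$, and $h$.

*Choice of the Scales:* Put $\Psi(u)=((u-1)(2-u))^{r+1}$. For $d,k\le n$ and a list $S$ of $n$ points of $\mathbb R^d$, consider the expressions

$$F_x=w_0+\sum_{i=1}^kw_i\Big[\chi_{ix}(1-q_i(x))^{r+1}+\nu_{ix}(t)\,\Psi\big(U_{i,\tau_{ix}}\beta_{ix}q_i(x)\big)\Big],\quad x\in S.\tag{5}$$

Here the $q_i$ are polynomials of degree at most two, $\chi_{ix}\in\{0,1\}$, and $\tau_{ix}\in\{1,\dots,D\}$. The $\nu_{ix}$ are linear forms with coefficients in $\{0,\pm1\}$ in a vector $t$ of at most $kn$ variables. We call the discrete data $(d,k,\chi,\tau,\nu)$ a *scheme*.

Let $\theta$ collect the $w_i$, the $U_{i,\tau}$, and the coefficients of the $q_i$. Let $\xi$ collect the $\beta_{ix}$ and the coordinates of the points, at most $2n^2$ numbers in all. For a given scheme, let $\Pi(\xi,t)$ be the family of sets $\{x\in S:F_x>0\}$ obtained as $\theta$ ranges over all real vectors. The $F_x$ have degree at most $4r+5$ in the $1+k(2D+1)$ coordinates of $\theta$. For $n\ge2$, the sign pattern bound of Appendix A gives

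$$|\Pi(\xi,t)|\le n^{Ck}.\tag{6}$$

By quantifier elimination, $\Pi(\xi,t)$ is determined by the signs of finitely many integer polynomials in $(\xi,t)$. There are finitely many schemes for each $n$. Let $B(n)\ge3n^2$ bound the degrees and coefficients of all the resulting polynomials, and choose $\epsilon_j=2^{-\lambda_j}$ as in Lemma 3, with integers $\lambda_j$.

*The Kernel:* For every $N\ge1$ and $\sigma\in\{-1,1\}^N$, create a *table* of width $N$ and height $\lceil h(N)\rceil$. List the tables in order of nondecreasing width. Number all their rows consecutively, from top to bottom, by $\rho=1,2,\dots$. Row $\rho$ has width at most $\rho$. Its $y$th position is identified with cell $4^\rho+y$.

If cell $j$ is in row $\rho$ and cell $j'$ is in an earlier row, then

$$4^\rho/2<j-j'<2\cdot4^\rho,\tag{7}$$

so $j-j'$ determines $\rho$. If $j$ is not at the top of its column, the cell above it is $j^-=j-3\cdot4^{\rho-1}$.

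Put $z_j=\epsilon_j$, except that $z_j=\sigma_y\epsilon_j$ at the bottom of column $y$ of table $\sigma$. Define $v_j=z_j$ at the top of a column, $v_j=z_j-z_{j^-}$ elsewhere in a column, and $v_j=0$ outside the tables. Then the sum of the $v_j$ over column $y$ has sign $\sigma_y$. Set $\varphi(0)=1$ and

$$\varphi(u)=(1-u)_+^{r+1}+v_{J(u)}\Psi(2^{J(u)}u),\qquad u>0.\tag{8}$$

The perturbation is a sum of $C^r$ bumps supported in $[0,1/2]$, of $C^r$ norms at most $C2^{rj}|v_j|$. Also $|v_j|\le2\epsilon_{\lceil j/4\rceil}$. By choosing the $\lambda_j$ large enough, we make the sum of these norms as small as we please. Then $\varphi$ is positive on $[0,1)$, with $\varphi'<0$ and $(\log\varphi)''<0$ there. Hence $K$ is regular and log-concave. It is tame by Lemma 4.

*Upper Bound on κ:* Choose $x_1,\dots,x_N$ with $\|x_y\|^2=\frac32\,2^{-y}$. For a positive integer $s$,

$$\varphi(2^{-s}\|x_y\|^2)=(1-2^{-s}\|x_y\|^2)^{r+1}+\Psi(3/2)\,v_{s+y}.$$

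Sum these nodes over $s=4^\rho$, where $\rho$ runs through the rows of table $\sigma$. The result is a polynomial of degree $r+1$ in $\|x_y\|^2$, plus a term of sign $\sigma_y$.

The gaps between rows are arbitrarily long, so there are $r+2$ distinct values of $s$ with $v_{s+1}=\dots=v_{s+N}=0$. By the Vandermonde determinant, the corresponding polynomials $(1-2^{-s}u)^{r+1}$ span all polynomials of degree at most $r+1$. Thus $r+2$ further nodes cancel the polynomial part. This proves the second inequality of (4).

*Lower Bound on κ:* Suppose that $\mathcal G_k$ shatters a set $S$ of $n$ points. By adjusting $c$, we may assume that $n\ge\max\{d,2\}$, $k\le n$, and $2k\le h(n)$.

To each net we attach a *record*, which will determine a family $\Pi(\xi,t)$ containing the net's labeling of $S$. The record is built in five steps. At each step we bound the number of possibilities, given everything recorded earlier.

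*Step 1 (Cells).* For each node $\varphi(q_i(x))$, record a triple $(S_i',\tau_i,\gamma_i)$ from Lemma 2 and the indicators $\chi_{ix}$ of $q_i(x)<1$. There are at most $n^{Ck}$ possibilities.

An *entry* is a pair $e=(i,x)$ with $q_i(x)>0$, and its *group* is $G=(i,\tau_i(x))$. There are at most $Dk$ groups, each with at most $n$ entries. The cell of $e$ is

$$j_e=s_G+\gamma_e,$$

where the offset $\gamma_e$ is recorded and the shift $s_G$ is not. Put $\tau_{ix}=\tau_i(x)$ and $\beta_{ix}=2^{\gamma_e}$. When $q_i(x)=0$, put $\beta_{ix}=\tau_{ix}=1$ and $\nu_{ix}=0$. The vector $\xi$ is now known.

*Step 2 (Rows and runs).* Call an entry *active* if its cell belongs to a table. For each group $G$, record whether it has active entries. If so, let $\rho_G$ be the earliest row that it meets. Record an entry $e_0$ of $G$ in that row, the set of all its entries in that row, and whether that row is the top of its table. The set is cut out by an interval of offsets, so it has at most $n^2$ possibilities.

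By (7), any other active entry $e$ of $G$ lies in a row $\rho(e)$ determined by $\gamma_e-\gamma_{e_0}$. It lies in that row exactly when $s_G$ belongs to a known interval. As $s_G$ varies, these conditions give at most $2n+1$ patterns. Record the one that occurs.

We now know which entries are active and which are at the top of a column. Each $j_e$, and each $j_e^-$ that exists, is a known integer plus one of the unknowns

$$s_G,\qquad s_G'=s_G-3\cdot4^{\rho_G-1}.\tag{9}$$

Record all order relations, including equalities, among the numbers $j_e,j_e^-$ of the active entries. They are the signs of at most $4k^2n^2$ affine functions of at most $2Dk$ unknowns. The whole step therefore has at most $n^{Ck}$ possibilities.

A *run* is a maximal set of consecutive cells of one column that are all occupied by entries. The record determines which entries form each run, their positions in it, and whether the run starts at the top of its column.

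*Step 3 (Change of variables).* Consider a run $j_1<\dots<j_l$.

- If it starts at the top, introduce the variables $t_a=\epsilon_{j_a}$ for $1\le a\le l$. With $t_0=0$, we have $v_{j_a}=t_a-t_{a-1}$, except that $t_l$ is multiplied by $\sigma_y$ when the run is the whole of column $y$.
- Otherwise put $j_0=j_1^-$, and introduce the variables $t_a=z_{j_a}-z_{j_l}$ for $0\le a<l$. With $t_l=0$, we have $v_{j_a}=t_a-t_{a-1}$ for $1\le a\le l$, whatever the table is.

In both cases each variable satisfies $\epsilon_{j_a}/2\le t_a\le2\epsilon_{j_a}$. We call $j_a$ its *level*. Two runs in one column are separated by an unoccupied cell, so all levels are distinct. There are at most $kn$ variables in total. Each level equals $j_e$ or $j_e^-$ for an entry $e$ of the run, and we assign the variable to the group of the first such entry.

Take the expressions above as the forms $\nu_{ix}$, with $\nu_{ix}=0$ for inactive entries. With $U_G=2^{s_G}$, the net agrees with (5) on $S$. To know the scheme, we need only the sign attached to $t_l$ in each run that starts at the top.

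*Step 4 (Signs).* At most $kn$ cells are occupied, so at most $n/2$ runs have length $2k$ or more. Record their signs. There are at most $2^{n/2}$ possibilities.

A shorter run can have a negative sign only if it is a whole column of a table of height less than $2k\le h(n)$. Such a table has width less than $n$. Call tables of width less than $n$, and their rows, *narrow*.

For each group meeting two or more narrow rows, record an entry $e$ in a narrow row other than $\rho_G$, together with its column number. The row $\rho(e)$ is known, so this determines $s_G$.

Next consider the narrow tables in which every row is met by some group that meets no other narrow row. Their heights sum to at most $Dk$. Since $N\le h(N)\,n/h(n)$ for $N\le n$, their widths sum to at most $Dkn/h(n)$. Record their widths and sign vectors. There are at most

$$n^{Dk}\,2^{Dkn/h(n)}$$

possibilities. For each group meeting one of these tables, also record one entry that does so and its position in the table. This determines the shift of the group. The records attached to groups in this step have at most $n^{Ck}$ possibilities.

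Every fully occupied narrow column now contains an entry whose cell is known. Indeed, either its table was recorded, or some row of that table is met only by groups that meet another narrow row. If a short run contains a known cell, we can look up its sign. If it does not, it is not a whole column and its sign is positive. The scheme is therefore determined.

*Step 5 (Exceptional levels).* Start with $\xi^*=\xi$ and with all the variables $t_a$ unrevealed. While some unrevealed variable has its level in $\mathcal E_n(\xi^*)$, record that variable and its level.

Since $j^-$ determines $j$, this gives the shift of the group $G$ to which the variable is assigned. It therefore gives the cells of all runs containing an entry of $G$, and so the values of all variables assigned to $G$. Append these values to $\xi^*$ and declare those variables revealed.

There are at most $Dk$ rounds. The length of $\xi^*$ never exceeds $3n^2$, so $|\mathcal E_n(\xi^*)|\le10n^2$, and each round has at most $n^C$ possibilities. When the process stops, record the order relations between the numbers $j_e,j_e^-$ and the elements of $\mathcal E_n(\xi^*)$. These are again signs of affine functions of the unknowns (9). The step has at most $n^{Ck}$ possibilities.

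*Counting the Labelings:* Apply Lemma 3 to $\xi^*$ and the unrevealed variables. It shows that the record determines the signs of all the polynomials that control $\Pi(\xi,t)$, and hence determines $\Pi(\xi,t)$. Multiplying the number of records by (6), we obtain

$$2^n\le2^{n/2}\,2^{Dkn/h(n)}\,n^{Ck}.$$

Since $\log n\le Cn/h(n)$, this gives $n/2\le Ckn/h(n)$, which is the first inequality of (4). □

*Corollary 2:* For $d\ge2$, the critical sizes of regular kernels are, up to constant factors, exactly the members of $\mathcal H$.

*Examples:*

1. For real $a>1$, take $h(n)=n^{1/a}$. Then $V(k)\asymp k^a$. A sequence $k_n\to\infty$ is admissible if $k_n=o(n^{1/a})$, and only if $k_n=O(n^{1/a})$.
2. Take $h(n)=1+\log n$. Then $V(k)=2^{\Theta(k)}$. With $k_n=\lceil n^{1/4}\rceil$, there is a distribution on which every choice of empirical error minimizers is inconsistent. Yet $\varphi$ satisfies the hypotheses of [11, Theorem 2]. So least squares with the same $k_n$, under the constraint $\sum w_i^2\le\log n$, yields a universally consistent classifier.
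3. Given any $k_n\to\infty$ with $k_n=o(n)$, choose an unbounded concave $h\in\mathcal H$ growing so slowly that $k_n/h(n)$ is unbounded. The resulting kernel has $V(k)<\infty$ for all $k$, but every choice of minimizers over $\mathcal G_{k_n}$ fails on one fixed distribution.

## V. Conclusions

For regular integrable kernels with nonzero integral, the two properties proved for windows in [11] are qualitatively equivalent: empirical error minimization is universally consistent at some growth rate exactly when it has distribution-free bounds at every size. Quantitatively, in dimension at least two, no regular kernel tolerates more nodes than the ball window. Every smaller critical size compatible with (2) occurs, even among log-concave $C^r$ kernels.

Several questions remain. For a general kernel we have not decided the boundary case $k_n\asymp\kappa(n)$. On the line, Theorem 3 does not cover critical sizes between $n/\log n$ and $n$. Our kernels have finite smoothness, and we do not know whether analytic kernels attain every order in $\mathcal H$.

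## Appendix A. Standard Results

1. *Sauer's lemma and the VC inequality* [5, Chs. 12, 13]. A class of VC dimension $V$ has shatter coefficients $s(n)\le\sum_{i\le V}\binom ni$. The probability that some classifier in it has empirical and true errors differing by more than $\epsilon$ is at most $8s(n)e^{-n\epsilon^2/32}$.
2. *Sign patterns* (Warren; Pollack and Roy; see [14, Sec. 6.2]). A list of $M$ real polynomials of degree at most $b\ge1$ in $p$ variables takes at most $(50bM)^p$ sign vectors in $\{-1,0,1\}^M$.
3. *Quantifier elimination and dimension* [17]. A first-order statement about real numbers, built from integer polynomial inequalities, is equivalent to a Boolean combination of such inequalities in its free variables. In an o-minimal structure on the real field, the boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$. The union of a definable $p$-parameter family of sets of dimension at most $b$ has dimension at most $p+b$. A definable set of less than full dimension is nowhere dense.
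4. *Approximation* [11, Theorem 1 and (25)]. If $K$ is bounded and integrable with $\int K\ne0$, the nets (1) are dense in $L_1(\mu)$ for every probability measure $\mu$. The classifier derived from $f$ has excess error at most $\boldsymbol E|f(X)-\boldsymbol E(Y|X)|$.

## Appendix B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2:* Since $q$ has one zero, there are at most $n+1$ choices of $S'$. Let $\phi(x)\in\mathbb R^D$ be the vector of monomials of degree at most two, so that $q(x)$ is linear in $\phi(x)$.

We use Auerbach's device. Choose $x_1,\dots,x_{D'}\in S'$ so that the vectors $\phi(x_i)/q(x_i)$ form a basis of the span of $\phi(S')$ and have the largest possible volume. There are at most $(n+1)^D$ such lists. Write $\phi(x)=\sum_ia_i(x)\phi(x_i)$. Cramer's rule and linearity give

$$|a_i(x)|\,q(x_i)\le q(x),\qquad\sum_ia_i(x)q(x_i)=q(x).$$

Let $\tau(x)$ be the first $i$ with $Da_i(x)q(x_i)\ge q(x)$. For this $i$,

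$$0<a_i(x)\le q(x)/q(x_i)\le Da_i(x).$$

Put $s_i=J(q(x_i))$ and $\gamma(x)=J(q(x))-s_{\tau(x)}$. Given $x$, $\tau(x)$, and the basis, the last display leaves at most $\log D+3$ candidates $l$ for $\gamma(x)$.

Thus $\tau$ and $\gamma$ are determined by the signs of the $O(n)$ forms $Da_i(x)q(x_i)-q(x)$ and $q(x)-2^{-l}u_i$, where $u_i=2^{-s_i}$. These forms are linear in at most $2D$ variables, namely the $u_i$ and the coefficients of $q$. The sign pattern bound completes the proof. □

The next proof is an elementary form of the fact that transcendence degree bounds the number of independent orders of magnitude in a field. Rapid sequences are used in a related way by Friedman and Miller [6].

*Proof of Lemma 3:* Fix $n$ and write $B=B(n)$. For $p\le B$, consider the quotients $P/P'$ of nonzero integer polynomials in $p$ variables with degrees and coefficients bounded by $B$. There are finitely many. Any $p+1$ of them satisfy a nonzero integer polynomial relation, and we fix one relation for each tuple. We take $R_n$ sufficiently large in terms of $B$ and these finitely many relations.

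Let $\Lambda$ be the set of numbers $\big|\log|P(\xi)/P'(\xi)|\big|$ with $P(\xi)P'(\xi)\ne0$, and put

$$\mathcal E_n(\xi)=\{1,\dots,n\}\cup\{j>n:\Lambda\cap[\lambda_{j-1},\lambda_{j+1}]\ne\emptyset\}.$$

Suppose that the second set has more than $3p$ elements. Choose $p+1$ of them with gaps of at least three. They give $\ell_0,\dots,\ell_p\in\Lambda$ with $\ell_0\ge R_n$ and $\ell_{i+1}\ge R_n\ell_i$. Evaluate at $\xi$ the relation among the corresponding quotients. For large $R_n$, any two of its monomials differ in absolute value by a factor of at least $2^{R_n/2}$, because the last index at which their exponents differ dominates. One term then outweighs all the others together, a contradiction. Hence $|\mathcal E_n(\xi)|\le n+3p$.

Now write $Q=\sum_\alpha P_\alpha(\xi)t^\alpha$, and discard the terms with $P_\alpha(\xi)=0$. If none remain, the sign is zero. Otherwise compare two remaining terms $\alpha\ne\beta$. Let $j=j_i$ be the largest level at which $\alpha_i\ne\beta_i$. As $j>n$ and $R_n$ is large, $\log t^{\beta-\alpha}$ has the sign of $\alpha_i-\beta_i$, and its absolute value lies in $[\lambda_j/2,\,2B\lambda_j]$.

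Put $\ell=\big|\log|P_\alpha(\xi)/P_\beta(\xi)|\big|$. Since $j\notin\mathcal E_n(\xi)$, either

$$\ell<\lambda_{j-1}\le\lambda_j/4\qquad\text{or}\qquad\ell>\lambda_{j+1}\ge4B\lambda_j.$$

In the first case the monomials decide which term is larger in absolute value, and in the second the coefficients do. In both cases the ratio is at least $2^{R_n/4}$, which we may assume exceeds the number of terms.

The order relations tell us which case holds. If $\ell<\lambda_1$, it is the first. Otherwise $\lambda_e\le\ell<\lambda_{e+1}$ for some $e\in\mathcal E_n(\xi)$, and the first case holds exactly when $e<j$. So the order relations identify the largest term, and $Q$ has the sign of its coefficient. □

## Appendix C. Tame Kernels

*Lemma 4:* Every kernel definable in an o-minimal structure on the real field is tame. So are the kernels defined by (8).

The first statement covers semialgebraic windows and, by Wilkie's theorem [15], the Gaussian kernel.

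*Proof:* Suppose that $K$ is definable, and let $p=O(k)$ be the number of parameters in (1). The $(p+1)$-tuples on a common decision boundary form a definable set of dimension at most

$$p+(p+1)(d-1)<(p+1)d.\tag{10}$$

This set is nowhere dense, and the same follows for longer tuples.

For (8), let $p=1+k(D+1)$ count the weights and the coefficients of the $q_i$. Tuples whose coordinates are algebraically independent over $\mathbb Q$ are dense. It suffices to show that no such tuple is a limit of tuples of $p+1+k$ points on a common decision boundary.

Suppose that one is. Passing to a subsequence, keep $p+1$ of the points, none of which is a center. If some $q_i$ takes a value $2^{-j}$ at such a point, the point is a zero of $q_i-2^{-j}$. Otherwise the net agrees near the point with a polynomial

$$w_0+\sum_iw_i\big[\chi_i(1-q_i)^{r+1}+(y_i-y_i')\Psi(2^{j_i}q_i)\big],$$

where $y_i,y_i'$ are zero or signed powers of two. Because the point is on the boundary, this polynomial vanishes there and is not identically zero.

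Along a further subsequence, the forms of these $p+1$ polynomials are fixed. Collect their constants $2^{-j},2^{j_i},y_i,y_i'$ in a vector $\zeta$. For any real $\zeta$, let $Z_\zeta$ be the set of $(p+1)$-tuples for which some value of the $p$ parameters makes each polynomial nonzero and makes it vanish at its point. By (10), $Z_\zeta$ has empty interior.

By quantifier elimination, membership of a tuple $x$ in $Z_\zeta$ is determined by the signs of finitely many integer polynomials $Q(x,\zeta)$. Each point of $Z_\zeta$ is a zero of one for which $Q(\cdot,\zeta)\not\equiv0$, since otherwise it would be an interior point. Fix this $Q$ along a subsequence.

The coefficients of $Q(\cdot,\zeta)$ are signed sums of boundedly many powers of two. Multiply by a power of two so that the largest coefficient has absolute value in $[1,2)$. In a shortest representation of such a sum, the exponents are distinct, and the two largest terms have the same sign if their exponents are consecutive. The largest power is therefore at most twice the absolute value of the sum.

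Thus all the powers are bounded, and along a subsequence each is constant or tends to zero. The limit is a nonzero polynomial with rational coefficients that vanishes at the limiting tuple. This contradicts algebraic independence. □
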